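# On the Trade-off between Nodes and Edges in Threshold Circuits for Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

In depth $d$, threshold circuits can compute parity with $O(n^{1/(d-1)})$ nodes. By a construction of Paturi and Saks they can also compute it with $n^{1+\Theta(\phi^{-d})}$ edges, where $\phi$ is the golden ratio. We ask whether one circuit can do both, and show that from depth 4 on it cannot. For every fixed depth and every node budget up to somewhat beyond $\sqrt n$, we determine the least number of edges within a polylogarithmic factor. We determine the entire trade-off for circuits in which the set of gates that respond to a single input flip takes at most $2^{n^{o(1)}}$ values. In this class the golden-ratio exponent is optimal. All lower bounds allow arbitrary real weights.

## 1 Introduction

The designer of a neural network pays both for units and for connections. For threshold circuits computing parity, these two costs have been studied one at a time.

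Paturi and Saks [9] gave depth-$d$ circuits with $O(n)$ nodes and $O(n^{1+1/(F_{d+1}-1)})$ edges, where $F_1=F_2=1,F_3=2,\ldots$ are the Fibonacci numbers. (This form of the exponent is worked out in [13].) Siu, Roychowdhury and Kailath [10] gave circuits with only $O(n^{1/(d-1)})$ nodes; see also [2]. Lower bounds for each measure were proved by Impagliazzo, Paturi and Saks [5]. Zhou and Li [13] recently improved them to $\tilde\Omega(n^{1+1/(2^{d-1}-1)})$ edges and $\tilde\Omega(n^{2/(3d-4)})$ nodes, where the tilde hides polylogarithmic factors.

Lemma 1 of [9] says that in depth 2 the two measures go together: the edge complexity of parity is about $n$ times its node complexity. We ask what happens in greater depth. *How many edges does parity need when only $G$ nodes are allowed?* We know of no earlier treatment of this question.

It turns out that the measures conflict. For fixed $d\ge4$ and $n^{1/(d-1)}\le G\le n^{(d-1)/(2d-4)}$, the least number of edges of a depth-$d$ parity circuit with $O(G)$ nodes is

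$$\tilde\Theta\Big(n\cdot\min\big\{n^{1/(d-1)},\ (n/G)^{1/(d-3)}\big\}\Big).$$

Thus extra nodes save essentially no edges until their number has been squared. Moreover, with $n^{1-\gamma}$ nodes, for any fixed $0<\gamma<1$, the best edge exponent is $1+(1+o(1))\gamma/d$ as $d$ grows. The exponential decay in [9] therefore requires an almost linear number of nodes.

For larger $G$ our construction gives a staircase of exponents that ends at the Fibonacci bound. In depth 4 it reads:

| nodes $G$ | $n^{1/3}$ to $n^{2/3}$ | $n^{2/3}$ to $n^{3/4}$ | above $n^{3/4}$ |
|---|---|---|---|
| edges | $n^{4/3}$ | $n^2/G$ | $n^{5/4}$ |

The first two columns are optimal by the result above. The previous lower bound was $\tilde\Omega(n^{8/7})$.

We prove that the rest of the staircase is optimal under one hypothesis. Call the set of gates that change value when one input is flipped a *switching set*. Our circuits, like those of [9], have polynomially many switching sets. We show that no circuit with $2^{n^{o(1)}}$ switching sets has a better exponent, at any fixed depth and for any number of nodes. In particular, such circuits need $n^{1+1/(F_{d+1}-1)-o(1)}$ edges. We have not been able to remove the hypothesis in this range.

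As in [5, 13], we simplify a circuit one level at a time by fixing variables. When each variable feeds $\Phi$ gates, the restrictions in those papers keep a fraction of about $\Phi^{-2}$ and $\Phi^{-3/2}$ of the variables, respectively. Ours keeps about $\Phi^{-1}$, and it makes any prescribed set of almost linearly many gates constant. It comes from a degree argument applied to a relative of Newman's polynomial [7], which [9] used for rational approximation.

## 2 Nodes versus Edges: Upper Bounds

A threshold circuit on $x\in\{0,1\}^n$, $n\ge2$, is a directed acyclic graph whose sources are the inputs. Every other node is a *gate*. A gate has an affine form in the values of its predecessors, with real coefficients, and outputs 1 if the form is positive and 0 otherwise. By perturbing constant terms we may assume that no form vanishes on Boolean values. The node count is the number of gates, and constant terms are not counted as edges.

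Inputs have level 0, and a gate lies one level above its highest predecessor. The depth is the level of the output. Edges may skip levels. This matters for the node count, since without such edges the first level must cut every edge of the cube, which takes $\Omega(n/\log n)$ gates [11]. Logarithms are to base 2.

Let $x^a$ denote $x$ with variable $a$ flipped. The *switching set* $\mathrm{Sw}(x,a)$ is the set of gates whose values on $x$ and $x^a$ differ.

**A Geometric View:** Suppose that a circuit has $G$ gates and that the weight vectors of the gates in any one switching set span a space of dimension at most $s$. Then there are at most $(G+1)^{3s}$ switching sets. Indeed, there are at most $(G+1)^s$ choices for the span. The gates with weight vectors in the span cut it into at most $(G+1)^s$ cells, and two cells determine the switching set. This applies whenever an input flip changes few gates, and whenever each input reaches few distinct weighted sums.

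We now construct circuits. Fix $d\ge3$ and $1\le j\le d-2$, and define

$$b_j=j,\qquad b_{j+1}=j+1,\qquad b_{i+1}=b_i+b_{i-1}+1. \tag{1}$$

The numbers $b_i+1$ obey the Fibonacci recurrence, so $b_{d-1}$ equals

$$\beta_{d,j}=jF_{d-j}+F_{d-j+1}-1 .$$

This is nonincreasing in $j$. We have $\beta_{d,1}=F_{d+1}-1$, $\beta_{d,d-3}=2d-4$ and $\beta_{d,d-2}=d-1$. For $G\ge n^{1/(d-1)}$ put

$$\omega_d(n,G)=\min_{1\le j\le d-2}\ \max\big\{(n/G)^{1/j},\ n^{1/\beta_{d,j}}\big\}.$$

The choice $j=d-2$ shows that $\omega_d\le n^{1/(d-1)}$. Let $j$ attain the minimum, and let $w$ be the least even integer with $w\ge\omega_d$. The lower levels of the circuit save nodes, in the manner of [10], and the upper levels save edges, in the manner of [9]. Both use the identity

$$u\bmod 2=\sum_{c=1}^k(-1)^{c+1}[u\ge c]\qquad(u\in\{0,\ldots,k\}). \tag{2}$$

Divide the inputs into $B=\lceil n/w^{j+1}\rceil$ blocks of size at most $w^{j+1}$, and let $u_0$ be the sum of a block. For $i=1,\ldots,j$, place the $w$ gates $[u_{i-1}\ge c\,w^{j+1-i}]$, $1\le c\le w$, on level $i$. Let $u_i$ be $u_{i-1}$ minus $w^{j+1-i}$ times the sum of these gates. Then $0\le u_i<w^{j+1-i}$ and $u_i\equiv u_0\pmod 2$. By (2), another $w$ gates on level $j+1$ give the parity of the block as a linear combination. Each of these levels has $wB\le n/w^j+w=O(G)$ gates and at most $wn+jw^2B=O(nw)$ incoming edges.

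Now let $i\ge j+1$. Suppose that there are $\lceil n/w^{b_i}\rceil>1$ blocks, and that the parity of each is a linear combination of at most $w^{b_i-b_{i-1}}$ gates on level $i$. Merge the blocks in groups of $w^{b_{i-1}+1}=w^{b_{i+1}-b_i}$, the last group possibly smaller, and apply (2) to the sum of the parities in each group. This restores the hypothesis for $i+1$. It uses one gate per old block, of fan-in at most $w^{b_i+1}$, and so at most $2nw$ edges.

Since $w^{b_{d-1}}\ge n$, a single block remains by level $d-1$, and one more gate outputs its parity. An input flip affects one block on each level. The gates of that block compare one sum with increasing thresholds, so those that change form an interval. We have proved:

**Theorem 1** *For fixed $d\ge3$ and $G\ge n^{1/(d-1)}$, parity has a threshold circuit of depth at most $d$ with $O(G)$ nodes, $O(n\,\omega_d(n,G))$ edges and $n^{O(1)}$ switching sets.*

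## 3 Nodes versus Edges: Lower Bounds

We expect that the construction cannot be improved.

**Conjecture 1** *For fixed $d\ge3$ and $G\ge n^{1/(d-1)}$, every depth-$d$ parity circuit with at most $G$ nodes has $n^{1-o(1)}\omega_d(n,G)$ edges.*

We prove this for circuits with few nodes (Theorem 2) and for circuits with few switching sets (Theorem 3).

### 3.1 Vector-Valued Polynomials

Let $K$ be a subcube. Let $\Psi$ be a nowhere-zero map from $K$ to a Euclidean space, whose coordinates are polynomials of degree at most $\Delta$. Put $Z=\sum_{x\in K}\|\Psi(x)\|^2$ and $\mu(x)=\|\Psi(x)\|^2/Z$. The *influence* of a free variable $a$ is

$$I_a=\frac1{4Z}\sum_{x\in K}\|\Psi(x)-\Psi(x^a)\|^2 .$$

We call $\Psi$ *regular on $K$* if every influence is at most $1/16$. Part (iii) below is a decision-tree regularization of a familiar kind; compare [3].

**Lemma 1**

(i) *$\sum_a I_a\le\Delta$.*

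(ii) *Let $\Psi$ be regular on $K$ and let $a$ be free. If $X\subseteq K$ contains $x$ or $x^a$ for each $x\in K$, then $\mu(X)\ge1/8$.*

(iii) *$K$ can be partitioned into subcubes on which $\Psi$ is regular, so that a part drawn according to $\mu$ has expected codimension at most $16\Delta$ in $K$.*

**Proof:** (i) By Parseval's identity, $I_a$ is the fraction of the Fourier weight of $\Psi$ on sets containing $a$. Every set with nonzero weight has size at most $\Delta$.

(ii) Flipping $a$ maps $K\setminus X$ into $X$. The triangle inequality gives $\sqrt{1-\mu(X)}\le\sqrt{\mu(X)}+2\sqrt{I_a}\le\sqrt{\mu(X)}+1/2$. This fails if $\mu(X)<1/8$.

(iii) While some part $K'$ has a variable of influence above $1/16$, split $K'$ on that variable. The expected codimension rises by $\mu(K')$, and the expected total influence falls by more than $\mu(K')/16$. The latter is nonnegative and is initially at most $\Delta$. ∎

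### 3.2 Staying Away from Hyperplanes

**Lemma 2** *There is an absolute constant $C\ge1$ with the following property. Let $1\le N\le n$, and let $\ell_1,\ldots,\ell_m$ be affine forms with no zero on $\{0,1\}^N$. Write $c_{ga}$ for the coefficient of $x_a$ in $\ell_g$. Let $r_1,\ldots,r_m$ be positive integers with sum $r\le N/(C\log^3n)$. Then there are a vertex $x$ and a set $U$ of at least $N/2$ variables such that*

$$|\ell_g(x)|>r_g|c_{ga}|\qquad\text{for all } g \text{ and all } a\in U .$$

**Remark:** When every $r_g$ is 1, this is a lower bound for cutting all edges of the cube by hyperplanes. Following work that includes [6], almost linear bounds for that problem were proved by Xie [12], also with many uncut edges at one vertex, and by Wang and Zhang [11]. We claim no new bound for it. The circuit arguments need unequal widths $r_g$. The use of a product of the forms goes back at least to [1].

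**Proof:** We may assume $m\ge1$, and we may rescale the forms. Put $R=\lceil C_1\log^2n\rceil$ for a large constant $C_1$, and $\tau_i=16n\,2^{-i}$ for $0\le i<R$. Regarding complex numbers as vectors in $\mathbf R^2$ and taking real tensor products, define

$$\psi_g=\bigotimes_{i=0}^{R-1}\left(\frac{\tau_i+\sqrt{-1}\,\ell_g}{\sqrt{\tau_i^2+1}}\right)^{r_g},\qquad P_g=\|\psi_g\|^2=\prod_{i=0}^{R-1}\left(\frac{\tau_i^2+\ell_g^2}{\tau_i^2+1}\right)^{r_g}.$$

The map $\psi_g$ is nowhere zero and has degree at most $Rr_g$.

*Step 1: properties of $\psi_g$.* Suppose that $|\ell_g|\le1$ on a subcube $K$, that $x\in K$, and that $a$ is free in $K$. Then:

- (a) $|\ell_g(x)|^{2Rr_g}\le P_g(x)\le1$.
- (b) If $|\ell_g(x)|<\tau_{R-1}$, then $P_g(x)\le(1024\,n^22^{-R})^{Rr_g}$.
- (c) If $\tau_{R-1}\le|\ell_g(x)|\le r_g|c_{ga}|$, then the lines spanned by $\psi_g(x)$ and $\psi_g(x^a)$ make an angle of at least $1/5$.

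For (a), each fraction in $P_g$ lies between $\ell_g^2$ and 1. For (b), the $i$-th fraction is at most $2\tau_i^2=512\,n^24^{-i}$.

For (c), put $\delta=|c_{ga}|\le2$. The interval $Y$ between $\ell_g(x)$ and $\ell_g(x^a)$ has length $\delta$ and lies in $[-2r_g\delta,2r_g\delta]$. Between $x$ and $x^a$, the $i$-th factor of $\psi_g$ rotates through the angle

$$\alpha_i=r_g\int_Y\frac{\tau_i\,du}{\tau_i^2+u^2}.$$

We have $\alpha_0\le r_g\delta/\tau_0\le1/8$ and $\alpha_{i+1}\le2\alpha_i$. Since $\tau_{R-1}\le r_g\delta\le\tau_0$, some $\tau_i$ lies in $[r_g\delta,2r_g\delta]$, and for this $i$ we have $\alpha_i\ge1/5$. So the first $\alpha_i$ that is at least $1/5$ is at most $2/5$. Cosines multiply under tensor products, and (c) follows.

Property (c) covers only $R$ scales, while the coefficients may occupy many more. We therefore look for a subcube on which the forms are unlikely to fall below the last scale.

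*Step 2: stable pairs.* For $A\subseteq[m]$ write $\bar A=[m]\setminus A$, $r(A)=\sum_{g\in A}r_g$ and

$$Z_K(A)=\sum_{x\in K}\prod_{g\in A}P_g(x).$$

Let $\Lambda=(4n)^{3R}$. Call $(K,A)$ *$t$-stable* if $|\ell_g|\le1$ on $K$ for all $g\in A$, and

$$Z_K(A\setminus S)\le\Lambda^{t\,r(S)}Z_K(A)\qquad\text{for all }S\subseteq A .$$

We claim the following. *If $(K,A)$ is $t$-stable and $k=r(\bar A)>0$, then, after rescaling the forms in $\bar A$, there is a $(t+33)$-stable pair $(K',A')$ such that $K'$ has codimension at most $32Rr$ in $K$ and $r(\overline{A'})\le31k/32$.*

Apply Lemma 1(iii) to $\Psi=\bigotimes_{g\in A}\psi_g$, and draw a part $K'$ with probability $Z_{K'}(A)/Z_K(A)$. The expectation of $Z_{K'}(A\setminus S)/Z_{K'}(A)$ is $Z_K(A\setminus S)/Z_K(A)$. By Markov's inequality, $(K',A)$ fails to be $(t+1)$-stable with probability at most

$$\sum_{S\ne\emptyset}\Lambda^{-r(S)}\le(1+1/\Lambda)^m-1<1/2 .$$

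Its codimension exceeds $32Rr$ with probability at most $1/2$. Fix a part $K'$ for which neither happens, and let $\mu$ be the measure that $\Psi$ defines on $K'$.

Rescale each form in $\bar A$ so that $\max_{K'}|\ell_g|=1$. Each of them then satisfies $\mu(|\ell_g|\ge\frac1{4n})\ge1/8$. Indeed, if all its free coefficients have magnitude at most $\frac1{2n}$, then $|\ell_g|\ge1/2$ throughout $K'$. Otherwise Lemma 1(ii) applies to a variable with a larger coefficient.

It follows that the set $\{g\in\bar A:|\ell_g(x)|\ge\frac1{4n}\}$ has $r$-value at least $k/16$ with probability at least $1/16$. It takes at most $2^k$ values, so it equals one particular $S$ with $r(S)\ge k/16$ with probability at least $2^{-5k}$. By (a),

$$Z_{K'}(A\cup S)\ge2^{-5k}(4n)^{-2Rk}Z_{K'}(A)\ge\Lambda^{-k}Z_{K'}(A). \tag{3}$$

Let $A'$ maximize, over all $B\subseteq[m]$, the quantity

$$V(B)=Z_{K'}(B)\,\Lambda^{-(t+1)\,r(A\setminus B)-32\,r(\bar B)} .$$

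The inequalities $V(A'\setminus S')\le V(A')$ show that $(K',A')$ is $(t+33)$-stable. For every $B$ we have $Z_{K'}(B)\le Z_{K'}(A\cap B)$ by (a), so the stability of $(K',A)$ gives $V(B)\le\Lambda^{-32r(\bar B)}Z_{K'}(A)$. On the other hand, (3) gives $V(A\cup S)\ge\Lambda^{-k-30k}Z_{K'}(A)$. Hence $32\,r(\overline{A'})\le31k$, which proves the claim.

*Step 3: choosing the vertex.* The whole cube with $A=\emptyset$ is 0-stable. At most $24\log n$ applications of the claim give a $t$-stable pair $(K,[m])$ with $t\le800\log n$. The codimension of $K$ is at most $768Rr\log n$, which is at most $N/4$ if $C$ is large in terms of $C_1$.

Let $\mu$ be the measure on $K$ defined by $\Psi=\bigotimes_{g=1}^m\psi_g$. Stability gives $\mathbf E_\mu[1/P_g]\le\Lambda^{tr_g}$. By (b),

$$\mu(|\ell_g|<\tau_{R-1})\le\big((4n)^{3t}\cdot1024\,n^22^{-R}\big)^{Rr_g}\le\frac1{4n}$$

if $C_1$ is large, because the bound on $t$ does not depend on $C_1$. So with probability at least $3/4$, every form has magnitude at least $\tau_{R-1}$.

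Call a free variable $a$ *bad at $x$* if the lines spanned by $\Psi(x)$ and $\Psi(x^a)$ make an angle of at least $1/5$. In that case

$$\|\Psi(x)-\Psi(x^a)\|^2\ge\sin^2(1/5)\,\|\Psi(x)\|^2\ge\|\Psi(x)\|^2/26 .$$

By Lemma 1(i), the expected number of bad variables is at most $104Rr$. With probability at least $1/2$, it is therefore at most $208Rr\le N/4$.

Choose $x$ for which both events hold, and let $U$ consist of the free variables that are not bad at $x$. Then $|U|\ge N/2$, and (c) gives the required inequalities. ∎

From now on let $L=54C\log^4n$ and $q=12\log n$.

**Lemma 3** *Let $\mathcal H$ be a family of threshold gates on $N$ variables, $1\le N\le n$. Suppose that each variable occurs in at most $\Phi$ of their forms, where $\Phi\ge1$. Let $D\subseteq\mathcal H$ with $|D|\le N/L$. Then there is a subcube of dimension at least $N/(L\Phi)$ on which every gate of $D$ is constant and every gate of $\mathcal H$ depends on at most $q$ variables.*

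**Proof:** Let $f_g$ be the number of variables in the form of $g$, so that $\sum f_g\le N\Phi$. Put $p=4/(L\Phi)$ and $r_g=\lceil6pf_g+5\log n\rceil$. Add to $D$ the gates with $pf_g\ge1$, of which there are at most $4N/L$. Then

$$\sum_{g\in D}r_g\le\frac{24N}L+\frac{5N}L(5\log n+1)\le\frac N{C\log^3n}.$$

Apply Lemma 2 to $D$ to obtain $x$ and $U$.

We want a set $J\subseteq U$ of size at least $pN/4$ that contains at most $r_g$ variables of each $g\in\mathcal H$. If $pN<1$, any single element of $U$ will do. Otherwise $\Phi\le n$, so at most $n^2$ forms are nonconstant. Put each element of $U$ into $J$ independently with probability $p$. By the Chernoff bound, a given gate exceeds its limit with probability at most $2^{-r_g}\le n^{-5}$. The outcomes in which some gate does so contribute at most $n^{-2}$ to $\mathbf E|J|\ge pN/2$. So some other outcome has $|J|\ge pN/4$.

Fix the variables outside $J$ as in $x$. For $g\in D$ we have $\sum_{a\in J}|c_{ga}|<|\ell_g(x)|$, so $g$ becomes constant. Any other gate keeps at most $r_g\le q$ variables. ∎

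### 3.3 Restrictions of Parity Circuits

Fix a parity circuit of depth at most $d$, where $d\ge3$, with at most $G$ nodes and with $E\ge n$ edges. Call a subcube *$i$-simple with load $\Phi$*, where $\Phi\ge1$, if on this subcube:

- every node of level at most $i$, inputs included, depends on at most one free variable;
- for each free variable, the nodes of level at most $i$ that depend on it have total outdegree at most $\Phi$.

On such a subcube the forms of the gates on level $i+1$ are affine in the free variables, and each variable occurs in at most $\Phi$ of them.

The first lemma handles the top two levels. It is the idea of Lemma 1 of [9], used to end the induction as in [13].

**Lemma 4** *A $(d-2)$-simple subcube with load $\Phi$ has dimension less than $L\Phi$.*

**Proof:** Suppose that the dimension is $N\ge L\Phi$, and pick a free variable $a$. At most $\Phi$ forms on level $d-1$ contain $a$. Setting $x_a$ to 0 and to 1 in them gives at most $2\Phi$ forms in the other $N-1\ge N/2$ variables. Lemma 2, with every $r_g=1$, gives an assignment to these variables and a variable $a'$ whose flip changes the sign of none of the forms.

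Consider the square spanned by $a$ and $a'$ at this assignment. On it, every node of level at most $d-1$ depends on at most one variable. So the output is a threshold function of $x_a$ and $x_{a'}$, and cannot be a parity of both. ∎

The next lemma removes levels outright, for as long as the variables greatly outnumber the gates.

**Lemma 5** *Let $v\ge2LE/n$. Suppose that $j=0$, or that $j\ge1$ and $G\le n/(2Lv^{j-1})$. Then there is a $j$-simple subcube of dimension at least $n/(2v^j)$ with load $2E/n$.*

**Proof:** Fix the inputs of outdegree above $2E/n$. At least $n/2$ inputs remain. For $i=1,\ldots,j$, apply Lemma 3 with $D$ equal to all of level $i$. This is allowed because the current dimension is at least $n/(2v^{i-1})\ge LG$. Each application makes a level constant, leaves the load unchanged, and divides the dimension by at most $v$. ∎

Once there are too many gates for this, we make only a random sample of them constant. The sampling is an $\varepsilon$-net argument [4]. The second half of the proof adapts Nisan's construction of certificates from sensitive blocks [8]. We use the fact that a digraph with outdegrees at most $k$ has an independent set containing at least a fraction $1/(2k+1)$ of its vertices.

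**Lemma 6** *Suppose that the circuit has at most $2^h$ switching sets, $h\ge1$, and put $M=5q^2hL$. An $i$-simple subcube of dimension $N\ge1$ with load $\Phi$ contains an $(i+1)$-simple subcube of dimension at least $N/(M\Phi)$ with load $\Phi+ME/N$.*

**Proof:** Let $\mathcal H$ be level $i+1$, and write $\mathrm{out}(S)$ for the total outdegree of a set $S$ of gates. Call $S$ *heavy* if it is the intersection of $\mathcal H$ with a switching set and $\mathrm{out}(S)>8hLE/N$.

Put each $g\in\mathcal H$ into $D$ independently with probability $\min\{1,\ \mathrm{out}(g)N/(4LE)\}$. Then $|D|\le N/L$ with probability at least $3/4$, and $D$ misses some heavy set with probability at most $2^he^{-2h}<1/2$. Fix a set $D$ of size at most $N/L$ that meets every heavy set, and let $K$ be the subcube given by Lemma 3.

For $y\in K$ and $a$ free in $K$, put $\sigma_a(y)=\mathrm{Sw}(y,a)\cap\mathcal H$. The gates of $D$ are constant on $K$, so $\sigma_a(y)$ misses $D$. Therefore

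$$\mathrm{out}(\sigma_a(y))\le8hLE/N\le ME/N. \tag{4}$$

Fix $y\in K$ and a free variable $a$. In what follows, dependence refers to the gates restricted to $K$. Call a set $B$ of free variables other than $a$ a *block with witness $g\in\mathcal H$* if $g$ depends on every variable of $B$, and flipping $B$ in $y$ changes whether $g$ belongs to $\sigma_a$. Blocks are nonempty and have size at most $q$. Take a maximal family of disjoint blocks $B_1,\ldots,B_k$, with witnesses $g_1,\ldots,g_k$.

Draw an arc from $u$ to $u'\ne u$ if $g_u$ depends on a variable of $B_{u'}$. The outdegrees are at most $q-1$, so there is an independent set $I$ with $|I|\ge k/(2q)$. If we flip any subfamily of the blocks indexed by $I$, then for $u\in I$ the membership of $g_u$ in $\sigma_a$ changes exactly when $B_u$ is flipped. This produces $2^{|I|}$ different switching sets, so $k\le2qh$. Thus $C_a=B_1\cup\cdots\cup B_k$ has size at most $2q^2h$.

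If $y'\in K$ agrees with $y$ on $C_a$, then $\sigma_a(y')=\sigma_a(y)$. For suppose that a gate $g$ lies in just one of these sets. Since $\sigma_a$ does not depend on $x_a$, the variables other than $a$ on which $g$ depends and on which $y$ and $y'$ differ form a block. This block is disjoint from $C_a$, contrary to maximality.

Now draw arcs from each free variable $a$ to the members of $C_a$. Take an independent set $J$ of size at least $\dim K/(5q^2h)\ge N/(M\Phi)$, and fix all other variables as in $y$. On the resulting subcube, $\sigma_a$ is constant for every $a\in J$. So each gate of $\mathcal H$ either always or never changes when $a$ is flipped, and it therefore computes a parity function of some subset of $J$. Being a threshold function, it depends on at most one variable. The gates of $\mathcal H$ that depend on $a$ are those of $\sigma_a(y)$, so (4) bounds the increase in load. ∎

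### 3.4 The Trade-off

The constants in the next two theorems are absolute. In particular, they do not depend on $d$.

**Theorem 2** *For $d\ge4$, a threshold circuit of depth at most $d$ that computes parity with at most $G$ nodes has*

$$\Omega\!\left(\frac n{\log^8n}\,\min\big\{n^{1/(d-1)},\ (n/G)^{1/(d-3)}\big\}\right)$$

*edges. For $d=3$ and $G\le n/(2L)$, it has $\Omega(n^{3/2}/\log^4n)$ edges.*

**Proof:** Put $v=2LE/n$. If $G\le n/(2Lv^{d-3})$, apply Lemma 5 with $j=d-2$ and then Lemma 4. This gives $n/(2v^{d-2})<v$, so $2v>n^{1/(d-1)}$. Otherwise $d\ge4$ and $2Lv^{d-3}>n/G$, so $2Lv>(n/G)^{1/(d-3)}$. ∎

For $d\ge4$ and $n^{1/(d-1)}\le G\le n^{(d-1)/(2d-4)}$, the choices $j=d-2$ and $j=d-3$ in Theorem 1 match the two terms of this bound. Since $E\le G(n+G)$, Theorem 2 also forces $G=\tilde\Omega(n^{1/(d-1)})$, so no significantly smaller budget is feasible.

Next let $G=n^{1-\gamma}$ with $0<\gamma<1$, and choose $c\ge2$ with $F_c\ge1/\gamma$. For large $d$, Theorem 1 with $j=d-c$ gives $O(n^{1+\gamma/(d-c)})$ edges, and Theorem 2 gives $\tilde\Omega(n^{1+\gamma/(d-3)})$. This is the exponent $1+(1+o(1))\gamma/d$ stated in the introduction.

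**Theorem 3** *Let $d\ge3$, $G\ge n^{1/(d-1)}$ and $h\ge1$. A threshold circuit of depth at most $d$ that computes parity with at most $G$ nodes and at most $2^h$ switching sets has*

$$\Omega\!\left(\frac{n\,\omega_d(n,G)}{h^2\log^{16}n}\right)$$

*edges. In particular, whatever its number of nodes, it has $\Omega\big(n^{1+1/(F_{d+1}-1)}/(h^2\log^{16}n)\big)$ edges.*

**Proof:** Let $M$ be as in Lemma 6, and put $v=4M^2E/n$. Let $j$ be the least integer in $[0,d-3]$ with $G>n/(2Lv^j)$, and let $j=d-2$ if there is none. Define $b_i$ by (1). The sequence for $j=0$ is $0,1,2,\ldots$, which agrees from $b_1$ on with the sequence for $j=1$.

We show that for $j\le i\le d-2$ there is an $i$-simple subcube whose dimension $N_i$ and load $\Phi_i$ satisfy

$$N_i\ge\frac n{2v^{b_i}},\qquad \Phi_i\le\frac{v^{b_{i+1}-b_i}}M. \tag{5}$$

Lemma 5 gives this for $i=j$, with $\Phi_j=2E/n=v/(2M^2)$. Given (5) for $i$, Lemma 6 yields $N_{i+1}\ge n/(2v^{b_{i+1}})$ and

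$$\Phi_{i+1}=\Phi_i+\frac{ME}{N_i}\le\Phi_i+\frac{v^{b_i+1}}{2M}.$$

We also have $\Phi_i\le v^{b_i+1}/(2M)$. For $i=j$ this follows from the value of $\Phi_j$. For $i>j$ it follows from $v\ge2$ and $b_{i+1}-b_i=b_{i-1}+1\le b_i$. Since $b_i+1=b_{i+2}-b_{i+1}$, we obtain (5) for $i+1$.

At $i=d-2$, Lemma 4 and $L\le M$ give $n<2v^{b_{d-1}}$. Hence $n^{1/b_{d-1}}<2v$. There are three cases for the other term in the definition of $\omega_d$.

- If $1\le j\le d-3$, the choice of $j$ gives $(n/G)^{1/j}<2Lv$.
- If $j=0$, then $n/G<2L$ and $b_{d-1}=\beta_{d,1}$, and we use the term with index 1.
- If $j=d-2$, then $(n/G)^{1/j}\le n^{1/(d-1)}=n^{1/b_{d-1}}$.

In every case $\omega_d(n,G)\le2Lv=8LM^2E/n$, and $LM^2=O(h^2\log^{16}n)$. The last assertion follows by taking $G\ge n$. ∎

## References

[1] Alon, N., Bergmann, E.E., Coppersmith, D. and Odlyzko, A.M., Balancing Sets of Vectors, *IEEE Transactions on Information Theory*, **34**, 128–130, 1988.

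[2] Beame, P., Brisson, E. and Ladner, R., The Complexity of Computing Symmetric Functions Using Threshold Circuits, *Theoretical Computer Science*, **100**, 253–265, 1992.

[3] Diakonikolas, I., Servedio, R.A., Tan, L.-Y. and Wan, A., A Regularity Lemma, and Low-Weight Approximators, for Low-Degree Polynomial Threshold Functions, *Proceedings of the 25th Conference on Computational Complexity*, 2010.

[4] Haussler, D. and Welzl, E., ε-Nets and Simplex Range Queries, *Discrete and Computational Geometry*, **2**, 127–151, 1987.

[5] Impagliazzo, R., Paturi, R. and Saks, M.E., Size–Depth Tradeoffs for Threshold Circuits, *SIAM Journal on Computing*, **26**, 693–707, 1997.

[6] Klein, O., Slicing All Edges of an $n$-Cube Requires $n^{2/3}$ Hyperplanes, *Proceedings of the 64th Symposium on Foundations of Computer Science*, 1931–1936, 2023.

[7] Newman, D.J., Rational Approximation to $|x|$, *Michigan Mathematical Journal*, **11**, 11–14, 1964.

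[8] Nisan, N., CREW PRAMs and Decision Trees, *SIAM Journal on Computing*, **20**, 999–1007, 1991.

[9] Paturi, R. and Saks, M.E., On Threshold Circuits for Parity, *Proceedings of the 31st Symposium on Foundations of Computer Science*, 397–404, 1990.

[10] Siu, K.-Y., Roychowdhury, V.P. and Kailath, T., Depth-Size Tradeoffs for Neural Computation, *IEEE Transactions on Computers*, **40**, 1402–1412, 1991.

[11] Wang, Y. and Zhang, Z., Hypercube Edge Slicing: An $n^{1-o(1)}$ Lower Bound, arXiv:2612.20555, 2026. The bound $\Omega(n/\log n)$ is quoted from [13].

[12] Xie, X., Slicing the Hypercube Requires $n^{1-o(1)}$ Hyperplanes, arXiv:2612.14138, 2026.

[13] Zhou, H. and Li, J., ScaleShift: Base-Two Wire Lower Bounds for Threshold Circuits, arXiv:2612.00239, 2026.
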